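\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,natbib,geometry,times}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\title{A Short Proof and a Sharp Bound for the Approximate Validity of
Conformal Inference With Dependent Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Chernozhukov, W\"uthrich and Zhu on
the approximate validity of conformal inference without exchangeability. The
proof applies the elementary inequality behind Slutsky's lemma twice, first
over the permutations and then over the data. It keeps the original
assumptions and yields smaller constants. Changing one line of it gives the
best possible bound. The same inequality shows that ergodicity is needed only
pointwise, so that strongly mixing series can be treated without empirical
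process theory.
\end{abstract}

\section{Introduction}

Consider a time series of features and responses, from which we wish to form
a prediction set for the next few responses. Conformal inference keeps a
candidate value if the score of the completed data is not too large among the
scores of their permuted copies. The main theorem of
\citet[Theorem~2]{cwz}, hereafter CWZ, justifies this procedure for dependent
data. It assumes that the score is within $\delta_2$ of an oracle score whose
density is at most $D$, and that the permutation distribution of the oracle
score is within $\delta_1$ of its true distribution. If these approximations
fail with probabilities at most $\gamma_2$ and $\gamma_1$, then the coverage
differs from its nominal level by at most
\begin{equation}\label{eq:cwz}
6\delta_1+4\delta_2+2D\bigl(\delta_2+2\sqrt{\delta_2}\bigr)+\gamma_1+\gamma_2 .
\end{equation}

The purpose of this paper is to prove this theorem more simply. The entire
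proof is Appendix~\ref{app:main}. Its only outside ingredients are Markov's
inequality and the probability integral transform. Our other results are
by-products, and the proof does not depend on them.

The simplification comes from moving the threshold at which scores are
compared. CWZ compare the empirical distribution functions of the estimated
and the oracle scores at the \emph{same} point. They must then count the
oracle scores in a window around that point, control this count uniformly
through the increments of an empirical process, and chain the result with a
further use of ergodicity. A second window argument converts the outcome into
a coverage bound. We instead bracket the rank of the observed score between
two oracle ranks at \emph{shifted} points, where the ergodicity assumption
applies as it stands. The window count, the bound on increments and the
uniform comparison of the two empirical distributions all disappear. The
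passage to coverage becomes a second instance of the same inequality.

Our work draws on the literature on randomization tests and on conformal
prediction. From CWZ we retain the uniformly distributed oracle pivot and the
use of Markov's inequality at level $\sqrt{\delta_2}$. The closest later
analysis known to us is that of \citet{xuxie}, who refine the technique of CWZ
for residual scores and obtain the exponent $2/3$ in place of $1/2$. Their
argument also passes through a uniform comparison of two empirical
distributions (their Lemma~2). \citet{dech} gives a short asymptotic proof for
scores that involve no estimation. The inequality that we use is classical
\citep[see, e.g.,][Chapter~1]{petrov}. So is the device of treating the
permutation as a random variable \citep{hoeffding}, and \citet{chung} prove a
Slutsky theorem for randomization distributions. Shifted thresholds appear in
predictive inference in the L\'evy gauge of \citet{amann} and in the
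L\'evy--Prokhorov neighborhoods of \citet{aolaritei}. The integration that
gives our sharp bound is a quadratic analogue of the familiar bound on the
Kolmogorov distance by the Wasserstein distance \citep{ross}, which
\citet{xuetal} apply to coverage. For split conformal prediction,
\citet{oliveira} work with concentration at a single threshold, and
\citet{zhai} obtain a cube-root rate without logarithms for a fixed score. Our
contribution is the reduction of the full finite-sample theorem of CWZ to one
classical inequality, together with the optimal bound and the weaker
hypothesis that this reduction delivers.

Section~\ref{sec:setup} recalls the method. Section~\ref{sec:theory} states
the results, and Section~\ref{sec:conclusion} summarizes them. Proofs are
collected in the appendix.

\section{Conformal Inference for Dependent Data}\label{sec:setup}

\subsection{Prediction Sets from Permutations}

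Let $Z=\{(X_t,Y_t)\}_{t=1}^T$, with $T=T_0+T_1$, be any stochastic process
with values in $\mathbb{R}^p\times\mathbb{R}$. Its last $T_1$ responses are to
be predicted. Fix a set $\Pi$ of $n$ permutations of $\{1,\dots,T\}$ that
contains the identity, and write $Z^\pi=\{Z_{\pi(t)}\}_{t=1}^T$. A conformity
score is a measurable real function $S$ of the data. Its $p$-value is
\[
\hat p=\frac1n\sum_{\pi\in\Pi}\mathbf{1}\{S(Z^\pi)\ge S(Z)\}.
\]
Let $\hat p(y)$ be the same quantity computed with $y\in\mathbb{R}^{T_1}$ in
place of the last $T_1$ responses. The prediction set is
$\mathcal{C}_{1-\alpha}=\{y:\hat p(y)>\alpha\}$. It contains the true
responses exactly when $\hat p>\alpha$. Hence the coverage error and the size
error are the same number,
\[
\Delta(\alpha):=
\bigl|P\bigl((Y_{T_0+1},\dots,Y_T)\in\mathcal{C}_{1-\alpha}\bigr)-(1-\alpha)\bigr|
=\bigl|P(\hat p\le\alpha)-\alpha\bigr| .
\]

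\subsection{Blocking Permutations}

For time series, CWZ propose two choices of $\Pi$. Let $T=Kb$, where $b$ is
the block length. The overlapping scheme $\Pi_{\mathrm{OB}}$ is the group of
all $T$ cyclic shifts. The non-overlapping scheme $\Pi_{\mathrm{NOB}}$ is the
subgroup of the $K$ shifts by multiples of $b$. The upper bounds in
Theorems~\ref{thm:main}--\ref{thm:pointwise} hold for arbitrary $\Pi$, whether
or not it is a group.

\section{Theory: Approximate Validity and Its Sharp Form}\label{sec:theory}

\subsection{Approximate Validity}

Let $S_*$ be an oracle score, for example $S$ with true regression errors in
place of fitted residuals. Put
\[
F(x)=P\bigl(S_*(Z)<x\bigr),\qquad
\tilde F(x)=\frac1n\sum_{\pi\in\Pi}\mathbf{1}\{S_*(Z^\pi)<x\}.
\]
The following conditions are those of CWZ. There the numbers
$\delta_1,\delta_2,\gamma_1,\gamma_2\ge0$ are indexed by $n$ and tend to zero.
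Our upper bounds hold for each $n$, so we omit the index.
\begin{itemize}
\item[(E)] With probability at least $1-\gamma_1$, we have
$\sup_x|\tilde F(x)-F(x)|\le\delta_1$.
\item[(A)] The variable $S_*(Z)$ has a density bounded by $D$, and with
probability at least $1-\gamma_2$ we have both
\begin{itemize}
\item[(1)] $n^{-1}\sum_{\pi\in\Pi}[S(Z^\pi)-S_*(Z^\pi)]^2\le\delta_2^2$, and
\item[(2)] $|S(Z)-S_*(Z)|\le\delta_2$.
\end{itemize}
\end{itemize}

\begin{theorem}[Approximate Validity]\label{thm:main}
If (E) and (A) hold, then for every $\alpha\in(0,1)$,
\[
\Delta(\alpha)\le
\delta_1+\delta_2+D\bigl(\delta_2+\sqrt{\delta_2}\bigr)+\gamma_1+\gamma_2 .
\]
\end{theorem}

Each term is at most the corresponding term of \eqref{eq:cwz}.
Theorem~\ref{thm:main} therefore contains both assertions of the theorem of
CWZ, the one on size and the one on coverage.

\subsection{The Sharp Bound}

The proof of Theorem~\ref{thm:main} shifts the threshold by $\sqrt{\delta_2}$.
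Integrating over all shifts removes this choice and leaves no slack.

\begin{theorem}[Sharp Approximate Validity]\label{thm:sharp}
Let $B=\delta_1+D\delta_2+(3D^2\delta_2^2)^{1/3}+\gamma_1+\gamma_2$.
\begin{enumerate}
\item If (E) and (A) hold, then $\Delta(\alpha)\le B$ for every
$\alpha\in(0,1)$.
\item Fix $\alpha\in(0,1)$, $D,\delta_1,\delta_2>0$ and
$\gamma_1,\gamma_2\ge0$ with $B\le1-\alpha$, and let $B'<B$. For all large $n$
there are data and scores that satisfy (E) and (A) with
$\Pi=\Pi_{\mathrm{OB}}$ and have $P(\hat p\le\alpha)\ge\alpha+B'$.
\end{enumerate}
\end{theorem}

The restriction $B\le1-\alpha$ only keeps $\alpha+B$ from exceeding one. In
this range, $B$ is the smallest valid bound that does not depend on $n$. It
never exceeds the bound of Theorem~\ref{thm:main}, because
$(3D^2\delta_2^2)^{1/3}\le\delta_2+\frac23D\sqrt{\delta_2}$ by the inequality
of arithmetic and geometric means.

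\subsection{Pointwise Ergodicity and Strongly Mixing Time Series}

CWZ verify (E) with a maximal inequality for empirical processes from
\citet{rio}. This tool can be dispensed with as well, since the supremum in
(E) may be moved outside the probability.
\begin{itemize}
\item[(E$'$)] For each fixed $x$, we have
$P(|\tilde F(x)-F(x)|>\delta_1)\le\gamma_1$.
\end{itemize}

\begin{theorem}[Pointwise Ergodicity Suffices]\label{thm:pointwise}
Theorem~\ref{thm:main} remains true with (E$'$) in place of (E).
\end{theorem}

Condition (E$'$) follows from a variance calculation. Recall that the $k$-th
strong mixing coefficient of a sequence $\{u_t\}$ is the supremum of
$|P(A_1\cap A_2)-P(A_1)P(A_2)|$ over all $j$, all $A_1\in\sigma(u_t:t\le j)$
and all $A_2\in\sigma(u_t:t\ge j+k)$.

\begin{lem}[Mixing Implies Pointwise Ergodicity]\label{lem:mixing}
Let $\Pi$ be $\Pi_{\mathrm{NOB}}$ or $\Pi_{\mathrm{OB}}$. Suppose that, for
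each coset of $\Pi_{\mathrm{NOB}}$ in $\Pi$, the $K$ scores $S_*(Z^\pi)$ can be
arranged into at most two sequences and at most one leftover term. Suppose
that each sequence has all its marginals equal to $F$, and has strong mixing
coefficients with sum at most $M$. Then (E$'$) holds for every $\delta_1>0$
with $\gamma_1=3(1+2M)/(K\delta_1^2)$.
\end{lem}

This arrangement is the one used in Lemma~1 of CWZ, where the leftover term is
the block that wraps around the end of the sample. Under (A) and the
hypotheses of Lemma~\ref{lem:mixing}, the choice $\delta_1=K^{-1/3}$ gives, for
both schemes,
\[
\Delta(\alpha)\le(4+6M)K^{-1/3}+\delta_2
+D\bigl(\delta_2+\sqrt{\delta_2}\bigr)+\gamma_2 .
\]
For overlapping blocks, the lemma of CWZ leads to a first term of order
$K^{-1/4}\sqrt{\log K}$.

\section{Conclusion}\label{sec:conclusion}

The approximate validity of conformal inference with dependent data follows
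from two uses of one elementary inequality. Over the permutations, the
inequality shows that the $p$-value is close to a uniform random variable.
Over the data, it turns this closeness into coverage. It also identifies the
worst-case coverage error and reduces the treatment of mixing series to a
second moment bound.

\newpage
\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Let $V,W$ be random variables under a probability $Q$. For $s\ge0$, put
$r(s)=Q(|V-W|>s)$. When $|V-W|\le s$, we have
$W<x-s\Rightarrow V<x\Rightarrow W<x+s$. Hence
\begin{equation}\label{eq:sandwich}
Q(W<x-s)-r(s)\le Q(V<x)\le Q(W<x+s)+r(s).
\end{equation}
So if $Q(W<\cdot\,)$ is everywhere within $\delta$ of an $L$-Lipschitz function
$G$, then
\begin{equation}\label{eq:slutsky}
|Q(V<x)-G(x)|\le\delta+Ls+r(s).
\end{equation}

\textbf{Step 1:} We apply \eqref{eq:slutsky} over the permutations. Fix data
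for which the inequalities in (E) and (A) hold. Let $Q$ be uniform on $\Pi$,
and take $V=S(Z^\pi)$, $W=S_*(Z^\pi)$, $G=F$ and $x=S(Z)$. Then
$Q(V<x)=1-\hat p$ and $Q(W<\cdot\,)=\tilde F$, so
\begin{equation}\label{eq:rank}
|1-\hat p-F(S(Z))|\le\delta_1+Ds+r(s).
\end{equation}
By (A)(1) and Markov's inequality, $r(\sqrt{\delta_2})\le\delta_2$. By (A)(2),
replacing $F(S(Z))$ with $F(S_*(Z))$ costs at most $D\delta_2$. Thus
\begin{equation}\label{eq:eta}
|1-\hat p-F(S_*(Z))|\le
\eta:=\delta_1+\delta_2+D\bigl(\delta_2+\sqrt{\delta_2}\bigr).
\end{equation}

\textbf{Step 2:} We apply \eqref{eq:slutsky} over the data. Take $Q=P$,
$V=1-\hat p$, $W=F(S_*(Z))$ and $x=1-\alpha$. Since $F$ is continuous, $W$ is
uniform on $(0,1)$. Let $G$ be its distribution function, so that $\delta=0$
and $L=1$. Step~1 shows that $r(\eta)\le\gamma_1+\gamma_2$. Therefore
\[
\Delta(\alpha)=|P(\hat p>\alpha)-(1-\alpha)|\le\eta+\gamma_1+\gamma_2 .
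\tag*{$\square$}
\]

\section{Proof of Theorem \ref{thm:sharp}}

\textbf{Proof of the first claim.} In Step~1 above, put
$g=|1-\hat p-F(S(Z))|-\delta_1$. By \eqref{eq:rank}, $r(s)\ge g-Ds$ for every
$s\ge0$. If $g>0$, then (A)(1) gives
\[
\delta_2^2\ge E_Q(V-W)^2=\int_0^\infty 2s\,r(s)\,ds
\ge\int_0^{g/D}2s(g-Ds)\,ds=\frac{g^3}{3D^2}.
\]
So $g\le(3D^2\delta_2^2)^{1/3}$ in all cases, and \eqref{eq:eta} holds with
$\eta$ replaced by $\delta_1+D\delta_2+(3D^2\delta_2^2)^{1/3}$. Step~2 is
unchanged.

\medskip
\noindent\textbf{Proof of the second claim.} Multiplying both scores by $D$
leaves $\hat p$ unchanged and turns $(D,\delta_2)$ into $(1,D\delta_2)$, so we
may assume $D=1$. Write $\gamma=\gamma_1+\gamma_2$. Choose $0<d<\delta_1$ and
$0<g<(3\delta_2^2)^{1/3}$ with $d+g+\delta_2+\gamma\ge B'$, and put
$c=1-\alpha-d-g$. Since $B\le1-\alpha$, we have $\gamma<c-\delta_2<1$. Let
$k=\lceil n(1-\alpha)\rceil$, with $n$ large enough that $k<n$.

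Let $U$ be uniform on $(0,1)$. Take $T=n$, $T_1=1$, $S(Z)=Y_T$ and
$S_*(Z)=X_T$. As $\pi$ runs over $\Pi_{\mathrm{OB}}$, the pair
$(S_*(Z^\pi),S(Z^\pi))$ runs over $(X_t,Y_t)$, $1\le t\le n$. Set $X_n=U$ and
$Y_n=U+\delta_2$. For $t<n$, set
\[
(X_t,Y_t)=
\begin{cases}
(-1,\,-1) & \text{if } U<\gamma_1,\\
(t/n-d,\,-1) & \text{if } \gamma_1\le U<\gamma,\\
(t/n-d,\,\min\{t/n-d,\,c\}) & \text{if } U\ge\gamma \text{ and } t\le k,\\
(t/n-d,\,t/n-d) & \text{if } U\ge\gamma \text{ and } t>k.
\end{cases}
\]

Here $F$ is the uniform distribution function. If $U\ge\gamma_1$, the oracle
scores are the grid $\{t/n\}_{t=1}^n$, shifted by $d$ and with one point
replaced. Then $\sup_x|\tilde F(x)-F(x)|\le d+2/n$, so (E) holds for large $n$.

The density bound and (A)(2) always hold. If $U<\gamma_1$, the mean squared
error in (A)(1) is $\delta_2^2/n$. If $U\ge\gamma$, it is the nonrandom number
\[
\frac{\delta_2^2}{n}
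+\frac1n\sum_{t=1}^k\Bigl(\frac tn-(1-\alpha-g)\Bigr)_+^2
\;\longrightarrow\;\frac{g^3}{3}<\delta_2^2 .
\]
So (A) holds for large $n$.

Finally, if $U<\gamma$ or $U>c-\delta_2$, then $Y_t<Y_n$ for all $t\le k$, and
hence $\hat p\le1-k/n\le\alpha$. These two events are disjoint, so
\[
P(\hat p\le\alpha)\ge\gamma+1-c+\delta_2
=\alpha+d+g+\delta_2+\gamma\ge\alpha+B' .
\tag*{$\square$}
\]

\section{Proof of Theorem \ref{thm:pointwise}}

Put $h=\delta_2+\sqrt{\delta_2}$ and $\gamma=\gamma_1+\gamma_2$, and let
$\eta=\delta_1+\delta_2+Dh$ as in \eqref{eq:eta}. Suppose that the inequalities
in (A) hold. Apply \eqref{eq:sandwich} with the choices of Step~1 and
$s=\sqrt{\delta_2}$. By (A)(2) and the monotonicity of $\tilde F$,
\[
\tilde F(S_*(Z)-h)-\delta_2\le1-\hat p\le\tilde F(S_*(Z)+h)+\delta_2 .
\]
Given $u\in(0,1)$, choose $x$ with $F(x)=u$. The event $S_*(Z)\le x$ has
probability $u$, and on it the right side is at most $\tilde F(x+h)+\delta_2$.
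The event $S_*(Z)\ge x$ has probability $1-u$, and on it the left side is at
least $\tilde F(x-h)-\delta_2$. Since $|F(x\pm h)-u|\le Dh$, condition (E$'$)
at $x+h$ and at $x-h$ gives, respectively,
\[
P(1-\hat p\le u+\eta)\ge u-\gamma,\qquad
P(1-\hat p\ge u-\eta)\ge1-u-\gamma .
\]
Let $u\uparrow1-\alpha-\eta$ in the first inequality, and take
$u=1-\alpha+\eta$ in the second. This yields
\[
P(\hat p>\alpha)\ge1-\alpha-\eta-\gamma,\qquad
P(\hat p\le\alpha)\ge\alpha-\eta-\gamma .
\]
If either value of $u$ lies outside $(0,1)$, the corresponding bound is
trivial. Together the two bounds say that $\Delta(\alpha)\le\eta+\gamma$.
\hfill$\square$

\section{Proof of Lemma \ref{lem:mixing}}

Fix $x$ and a coset, and put $\xi_\pi=\mathbf{1}\{S_*(Z^\pi)<x\}-F(x)$. Along
either sequence these variables have mean zero and are bounded by one in
absolute value. The covariance of two of them at lag $k$ is at most the $k$-th
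mixing coefficient, by the definition of that coefficient. Their sum over a
sequence of length $m$ therefore has second moment at most $(1+2M)m$. The
leftover term satisfies the same bound with $m=1$.

Since $(a_1+a_2+a_3)^2\le3(a_1^2+a_2^2+a_3^2)$, the average of $\xi_\pi$ over
the coset has second moment at most $3(1+2M)/K$. By convexity the same is true
of $\tilde F(x)-F(x)$, which is the mean of the coset averages. Markov's
inequality now gives (E$'$). \hfill$\square$

\end{document}
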